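# Optimal control of transition paths: all attainable distributions of the cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rare transitions from a set $A$ to a set $B$ can be sampled by adding a control to the drift of a stochastic differential equation (SDE). The cost of a trajectory is the control energy if it reaches $B$ before $A$, and $+\infty$ otherwise. Yuan, Shah, Bentz, and Cameron identified the control that minimizes the mean of this cost. We determine every distribution that the cost can have. The coefficients are locally Lipschitz, controls are understood in the weak sense, and the committor $q(x)$ at the starting point lies strictly between 0 and 1. No ellipticity, rank, ergodicity, or compactness condition is needed, and $A$ and $B$ need not be smooth. A distribution is attainable if and only if a threshold, computed from a scalar inverse first-passage problem, is at most $q(x)$. At equality, and as long as the committor stays positive, the control must be the committor gradient along the noise directions times a gain that does not depend on the SDE. Hence the committor solves the control problem for every monotone, lower semicontinuous criterion on the law of the cost. We give explicit answers for exponential moments, for a fixed energy budget, and for the lightest possible tail.

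## 1 Introduction

Transitions between metastable states are often too rare to be simulated directly. A control can make them frequent, and its energy measures how strongly the dynamics have been altered. This energy is random. We ask which distributions it can have and which controls produce the best ones.

### 1.1 An overview

Transition path theory [2] describes transitions through the committor $q$, the probability of reaching $B$ before $A$. For elliptic diffusions, Lu and Nolen [3] showed that transition paths obey an SDE with the additional drift $\sigma\sigma^\top\nabla\log q$. Its interpretation as an optimal control goes back to Fleming's logarithmic transformation [4]. It was brought to molecular dynamics by Hartmann and Schütte [5] and established for overdamped transition paths by Gao, Li, Li, and Liu [6].

### 1.2 Optimal control

Consider the controlled process and the random cost
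$$
dY_t=[b(Y_t)+\sigma(Y_t)u_t]\,dt+\sigma(Y_t)\,dW_t,\qquad Y_0=x,\tag{1}
$$
$$
J=\begin{cases}\frac12\int_0^\tau|u_t|^2dt,&\text{if }Y\text{ reaches }\bar B\text{ before }\bar A,\\ +\infty,&\text{otherwise,}\end{cases}\tag{2}
$$
where $\tau$ is the hitting time of $\bar A\cup\bar B$. Yuan, Shah, Bentz, and Cameron [1, Theorem 3.1] state that
$$
\inf_u\mathbb E[J]=-\log q(x),\qquad u^*=\sigma^\top\nabla\log q.\tag{3}
$$
They assume smooth coefficients, a matrix $\sigma$ of constant rank, ergodicity, a compact domain, and smooth $\partial A$ and $\partial B$. Versions of (3) without regularity belong to the entropy theory of $h$-transforms [7, 8].

Later work also optimizes particular expectations. Earle and Van Koten [9] compute the relative entropy between exact and approximate reactive trajectories. Du et al. [10] learn the committor from a control problem, and Hou et al. [11] penalize the transition time. Hartmann et al. [12] treat a linear-quadratic formulation and a risk-sensitive one that comes from a second moment. To our knowledge, the set of attainable laws of $J$ has not been determined.

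### 1.3 Applications

The mean does not say what energy suffices for 99% of the runs, or how unlikely a very expensive run can be made. These questions arise for the two models of [1], overdamped Langevin dynamics in collective variables and full Langevin dynamics. We will see that the control (3) is optimal for neither question, but that the committor still answers both.

### 1.4 Goals and summary of main results

Our goal is to replace (3) by a description of the whole law of $J$. All results hold under Assumption 1 below, for weak controls, and for $0<q(x)<1$.

**1. Attainable laws.** A probability measure $\mu$ on $[0,\infty]$ is the law of $2J$ for some control if and only if $\Pi(\mu)\le q(x)$. The threshold $\Pi(\mu)$ is a crossing probability of a scalar Brownian motion (Theorem 3.1(a)).

**2. Extremal controls.** If $\Pi(\mu)=q(x)$, then, while $q>0$, the control must be $\sigma^\top\nabla q$ times a gain that depends only on $\mu$, the committor value, and the energy already spent (Theorem 3.1(b)). The gradient is understood as in Lemma 2.1.

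**3. General criteria.** Every monotone, lower semicontinuous functional of the law of $J$ is minimized by such a control. The minimum depends on the system only through $q(x)$ (Corollary 3.2).

**4. Explicit solutions.** Section 4 recovers (3), with uniqueness, and shows that
$$
\max_u\ \Pr(J\le\mathcal E)=\Phi\big(\Phi^{-1}(q(x))+\sqrt{2\mathcal E}\big),
$$
where $\Phi$ is the standard normal distribution function. It also gives a necessary and sufficient test for attainable tails.

The proof uses the solution of the inverse first-passage problem by Anulova [13] and by Ekström and Janson [14]. Proposition 2.3 adapts the backward Brownian motion argument of [14]. Beiglböck et al. [15] proved that barriers are optimal among stopping times with a given law, for other payoffs and under moment conditions. Our scalar problem can also be read as a sequential test with a preference on the rejection time, as studied in [16]. The main new step is to realize every barrier, however irregular, by a feedback in an arbitrary diffusion, and to show that nothing else is extremal.

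Section 2 gives the background, Section 3 the main theorem, and Section 4 the explicit solutions. The proofs are in the appendices.

## 2 Background

### 2.1 Transition path theory

The uncontrolled process solves
$$
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\Omega.\tag{4}
$$

**Assumption 1.** The space $\Omega$ is $\mathbb T^j\times\mathbb R^{d-j}$, $0\le j\le d$, or a compact smooth domain in it. In the latter case (1) and (4) are reflected normally at $\partial\Omega$. The functions $b$ and $\sigma:\Omega\to\mathbb R^{d\times d'}$ are locally Lipschitz. The sets $\bar A$ and $\bar B$ are closed and disjoint.

Under this assumption, (4) has a pathwise unique strong solution up to explosion, and it is strong Markov; see [17] for the reflected case. Let $\tau$ be the first time at which the process enters $\bar A\cup\bar B$ or explodes. Let $R$ be the event that it enters $\bar B$ at this time. The committor is $q(x)=\mathbb P_x(R)$. Along a trajectory we write $q_t=q(X_t)$ for $t<\tau$ and $q_t=1_R$ for $t\ge\tau$.

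We do not assume that $q$ is differentiable. In place of its gradient we use
$$
\Gamma(x)=\lim_{n\to\infty}n\,\mathbb E_x[1_RW_{1/n}],
$$
with $\Gamma(x)=0$ where the limit does not exist. The next lemma is of a standard type (compare [7, 8]).

**Lemma 2.1.** *For every $x$, the process $q_t$ is a continuous martingale converging to $1_R$, and*
$$
q_t=q(x)+\int_0^{t\wedge\tau}\Gamma(X_s)\cdot dW_s.
$$
*If $q$ is differentiable at an interior point $x$ of $\Omega\setminus(\bar A\cup\bar B)$, then $\Gamma(x)=\sigma^\top(x)\nabla q(x)$.*

### 2.2 The inverse first-passage problem

Under $\mathsf P_\pm$ let $L_s=w_s\pm s/2$, where $w$ is a standard scalar Brownian motion. Up to time $s$ we have $d\mathsf P_+=e^{L_s}d\mathsf P_-$. We use the following result, which is [14, Theorem 2.3] with the barrier shifted by $s/2$.

> *For every probability measure $\mu$ on $(0,\infty]$ there is a lower semicontinuous $f:(0,\infty)\to[-\infty,\infty]$ such that $T_f=\inf\{s>0:L_s\ge f(s)\}$ has law $\mu$ under $\mathsf P_+$.*

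Define the *threshold* of $\mu$ by
$$
\Pi(\mu)=\mathsf P_-(T_f<\infty)=\mathsf E_+[e^{-L_{T_f}};T_f<\infty].\tag{5}
$$
Proposition 2.3 shows that it does not depend on the choice of $f$.

A law on $[0,\infty]$ other than $\delta_0$ can be written as $\mu=\mu_0\delta_0+(1-\mu_0)\mu'$, with $\mu'$ on $(0,\infty]$. We then let $f$ be the barrier of $\mu'$ and set
$$
\pi=\Pi(\mu'),\qquad \Pi(\mu)=\mu_0+(1-\mu_0)\pi.
$$
We also set $\Pi(\delta_0)=1$.

Put $f(0)=\liminf_{s\downarrow0}f(s)$. This is nonnegative because $T_f>0$. Let $s_*=\sup\{s>0:f(s)<\infty\}$ and
$$
K=\{(s,z):s\ge0,\ z\ge f(s)\},\qquad C=\{(s,z):0\le s<s_*,\ z<f(s)\}.
$$
Let $h(s,z)$ be the probability under $\mathsf P_-$, starting from $L_s=z$, that $(t,L_t)\in K$ for some $t\ge s$.

**Lemma 2.2.** *Suppose $0<\pi<1$. Then $h=0$ outside $K\cup C$. On $C$, the function $h$ is smooth and*
$$
0<h<1,\qquad h_z>0,\qquad h_s+\tfrac12h_{zz}-\tfrac12h_z=0.\tag{6}
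$$

Thus $\Psi(s,z)=(s,h(s,z))$ is a diffeomorphism from $C$ onto a relatively open set $U\subset[0,\infty)\times(0,1)$. Define the *gain*
$$
k_\mu(s,a)=\frac1{h_z(\Psi^{-1}(s,a))}\quad\text{on }U,\qquad k_\mu=0\quad\text{elsewhere}.\tag{7}
$$
If $\pi=0$, then $\mu'=\delta_\infty$, and we put $k_\mu\equiv0$. Neither $\Pi$ nor $k_\mu$ involves the SDE.

**Proposition 2.3.** *Let $L$ be a Brownian motion with drift $1/2$ and $L_0=0$ in some right-continuous filtration. Let $T$ be a stopping time with law $\mu$. Then*
$$
\mathbb E[e^{-L_T};T<\infty]\ge\Pi(\mu).
$$
*If equality holds and $\Pi(\mu)<1$, then $T=T_f$ almost surely on $\{T>0\}$.*

## 3 Optimally controlled dynamics

### 3.1 The general Ito SDE

An *admissible control* consists of a filtered probability space with measure $\mathbb Q$ satisfying the usual conditions, a Brownian motion $W$, a progressive process $u$, and a solution $Y$ of (1). We require that $u=0$ after $\tau$ and that
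$$
S_t=\int_0^t|u_s|^2ds
$$
be continuous as a function with values in $[0,\infty]$. The equation need only hold before $\tau\wedge\zeta$, where $\zeta=\inf\{t:S_t=\infty\}$.

For the controlled process, $R$ is the event that $Y$ enters $\bar B$ at time $\tau<\zeta$. The cost (2) is $J=S_\infty/2$ on $R$ and $J=\infty$ otherwise. The control may depend on the whole past and on additional randomness.

**Theorem 3.1.** *Let Assumption 1 hold, let $0<q(x)<1$, and let $\mu$ be a probability measure on $[0,\infty]$.*

*(a) There is an admissible control for which $2J$ has law $\mu$ if and only if*
$$
\Pi(\mu)\le q(x).
$$

*(b) Suppose $\Pi(\mu)=q(x)$. Every admissible control for which $2J$ has law $\mu$ satisfies, almost surely,*
$$
u_t=k_\mu\big(S_t,q(Y_t)\big)\,\Gamma(Y_t)\tag{8}
$$
*for almost every $t<\tau\wedge\zeta$ with $q(Y_t)>0$ and $S_t>0$. If $\mu_0=0$, the restriction $S_t>0$ can be dropped.*

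*(c) Suppose $\Pi(\mu)=q(x)$, $\mu_0=0$, and $f(0)>0$. If an admissible control satisfies (8) for almost every $t<\tau\wedge\zeta$ with $q(Y_t)>0$, then $2J$ has law $\mu$.*

The restrictions in (b) are natural. Once $q(Y_t)=0$, the cost is infinite whatever is done. On $\{S_t=0\}$ the control vanishes almost everywhere by definition.

A *criterion* is a map $\mathcal R$ from probability measures on $[0,\infty]$ to $(-\infty,\infty]$ that is nondecreasing in the stochastic order and lower semicontinuous under weak convergence. Examples are lower quantiles, expected shortfall, and $\mathbb E[\phi(J)]$ for any nondecreasing lower semicontinuous $\phi\ge0$. Convexity is not required.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, every criterion $\mathcal R(\mathrm{Law}(J))$ attains its minimum over admissible controls. The minimum depends on $\Omega,b,\sigma,A,B,x$ only through $q(x)$. Some optimal control has the form in Theorem 3.1(b). If the minimum is finite and $\mathcal R$ is strictly increasing where it is finite, then every optimal control has this form.*

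### 3.2 Overdamped Langevin equation in collective variables

Here $b=-M\nabla F+\beta^{-1}\nabla\cdot M$ and $\sigma=\sqrt{2\beta^{-1}}M^{1/2}$. At interior points where $q$ is differentiable, (8) adds the drift
$$
2\beta^{-1}k_\mu(S_t,q)\,M\nabla q,\qquad\text{with}\quad \dot S_t=2\beta^{-1}k_\mu^2\,\nabla q^\top M\nabla q.
$$
A change of criterion therefore requires only a new scalar gain and one additional scalar variable.

### 3.3 Full Langevin equations

Here the noise $\sqrt{2\gamma m\epsilon}\,dW$ acts on the momentum $p$ alone. Where $q$ is differentiable, (8) adds the force
$$
2\gamma m\epsilon\,k_\mu(S_t,q)\,\nabla_pq,\qquad\text{with}\quad \dot S_t=2\gamma m\epsilon\,k_\mu^2\,|\nabla_pq|^2.
$$
Theorem 3.1 applies on the whole phase space whenever the force is locally Lipschitz.

## 4 Explicit solutions

We keep the hypotheses of Theorem 3.1 throughout this section.

### 4.1 The mean and exponential moments

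Let $\mathcal R_\theta=\theta^{-1}\log\mathbb E[e^{\theta J}]$ for $\theta\ne0$, and $\mathcal R_0=\mathbb E[J]$.

**Corollary 4.1.** *For $\theta<1$,*
$$
\min_u\mathcal R_\theta=\frac{-\log q(x)}{1-\theta}.
$$
*An admissible control is optimal if and only if*
$$
u_t=\frac1{1-\theta}\,\frac{\Gamma(Y_t)}{q(Y_t)}
$$
*for almost every $t<\tau\wedge\zeta$ with $q(Y_t)>0$. For $\theta\ge1$, every control has $\mathcal R_\theta=\infty$.*

The case $\theta=0$ is (3). The rescaling of the gain is known in smooth risk-sensitive control [18]. The case $\theta=1$ shows that no control with almost surely finite cost satisfies Novikov's condition, which is why we do not impose it.

### 4.2 A fixed energy budget

**Corollary 4.2.** *For every $\mathcal E>0$,*
$$
\max_u\mathbb Q(J\le\mathcal E)=\Phi\big(\Phi^{-1}(q(x))+\sqrt{2\mathcal E}\big).\tag{9}
$$
*The maximum is attained by a control that has $S_\infty=2\mathcal E$ almost surely and, while $0<q(Y_t)<1$, equals*
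$$
u_t=\frac{\sqrt{2\mathcal E-S_t}}{\Phi'(\Phi^{-1}(q(Y_t)))}\,\Gamma(Y_t).
$$

Expressions of the form (9) are familiar from goal-reaching problems and quantile hedging [19, 20], and from half-space targets in linear Gaussian systems [21]. Here equality holds for every system and every pair of sets covered by Assumption 1.

For example, let $q(x)=10^{-9}$. A success probability of 99% requires the budget $\mathcal E\approx34.6$. Under the control (3), $2J$ is the time at which $w_s+s/2$ first reaches $-\log q(x)$, and the 99% quantile of $J$ is about $40.0$.

### 4.3 The lightest possible tail

Call $\psi$ an *upper function* if, almost surely, $w_s<\psi(s)$ for all large $s$.

**Corollary 4.3.** *Let $G:[0,\infty)\to(0,1]$ be continuous and nonincreasing. There is an admissible control with $\mathbb Q(2J>s)\le G(s)$ for all large $s$ if and only if $s/2+\log G(s)$ is an upper function. In particular, the bound*
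$$
\mathbb Q(J>\mathcal E)\le\exp\big(-\mathcal E+\kappa\sqrt{\mathcal E\log\log\mathcal E}\big)\quad\text{for all large }\mathcal E
$$
*is attainable if and only if $\kappa>2$.*

By comparison, the control (3) has $\log\mathbb Q(J>\mathcal E)\sim-\mathcal E/4$. Upper and lower functions play a similar role in refinements of Novikov's condition; see [22].

## 5 Conclusion

The attainable laws of the cost depend on the system only through the committor at the starting point. Each extremal law is produced by a scalar multiple of the committor gradient, and the gain $1/q$ of [1] corresponds to a constant barrier.

Other gains generally change the law of the successful paths, so estimates of transition path statistics from them require reweighting. We have not treated starting points with $q(x)=0$, finite penalties on $\bar A$, or additional running costs. Nor do we claim that the optimal control is always adapted to the filtration of $W$.

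## Appendix A. Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** By martingale representation,
$$
\mathbb P_x(R\mid\mathcal F_t)=q(x)+\int_0^tH_s\cdot dW_s,
$$
where $H\in L^2(dt\times d\mathbb P)$ vanishes after $\tau$. By the strong Markov property, this process equals $q_t$ at every finite stopping time. Both processes are optional, so they are indistinguishable.

Put $\Gamma_n(y)=n\mathbb E_y[1_RW_{1/n}]$. On $\{t<\tau\}$, the Markov property gives
$$
\Gamma_n(X_t)=\mathbb E\Big[n\int_t^{t+1/n}H_s\,ds\ \Big|\ \mathcal F_t\Big].
$$
The averages converge to $H_t$ almost everywhere. They are dominated by the Hardy–Littlewood maximal function of $|H|$, which lies in $L^2(dt\times d\mathbb P)$. Conditional dominated convergence yields $H_t=\Gamma(X_t)$ almost everywhere on $\{t<\tau\}$.

For the last claim, stop $X$ at its exit time $\varsigma$ from a small ball around $x$. Since $\mathbb P(\varsigma<1/n)$ decays exponentially in $n$,
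$$
\Gamma_n(x)=n\,\mathbb E\big[(q(X_{\varsigma\wedge1/n})-q(x))W_{1/n}\big]+o(1).
$$
A first-order Taylor expansion and the Ito isometry give the limit $\sigma^\top(x)\nabla q(x)$. ∎

**Proof of Lemma 2.2.** Extend $f$ by $+\infty$ to negative times, and let $O$ be the open complement of $K$ in the plane. Since $\pi<1$, the function $f$ never equals $-\infty$, so it is locally bounded below. Hence any point of $O$ can be joined to any later point of $O$ by a path in $O$ along which time increases.

By the strong Markov property, $h$ has the mean value property in rectangles inside $O$. It is therefore a smooth solution of the equation in (6). It is nondecreasing in $z$, by translation of paths. On $O$, it is positive for $s<s_*$ and zero for $s\ge s_*$.

If $h=1$ at a point of $O$, the strong maximum principle gives $h=1$ at all later points. This would imply $\pi=1$.

Suppose $h_z=0$ at $(s,z)\in O$. Apply the same principle to the nonnegative solution $h_z$. Together with the equation, it shows that $h$ is constant on the part of $O$ after time $s$. By martingale convergence, $h(t,L_t)\to0$ on $\{T_f=\infty\}$, and this event has positive $\mathsf P_-$-probability. So the constant is zero, and $s\ge s_*$. ∎

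## Appendix B. Proof of Proposition 2.3

The case $\mu=\delta_0$ is trivial. Otherwise, conditioning on $\{T>0\}$, which is known at time zero, reduces the claim to $\mu_0=0$.

**Step 1. Compare the surviving paths.** Define
$$
D(t,z)=\mathbb P(T_f>t,\ L_t\le z)-\mathbb P(T>t,\ L_t\le z).
$$
Then $D(0,\cdot)=0$. Also $D\ge0$ on $K$, because there the first term equals $\mu((t,\infty])$.

Let $m$ and $m_f$ be the laws of $(T,L_T)$ and $(T_f,L_{T_f})$, restricted to finite times. The measure $m_f$ is carried by $K$. By the strong Markov property,
$$
D=\int g_{r,y}\,(m-m_f)(dr,dy),\qquad g_{r,y}(t,z)=1_{\{t\ge r\}}\,\mathbb P(y+L_{t-r}\le z).
$$

Fix $z$ and $0\le s<t$. Let $\xi_v=z-L'_v$, where $L'$ is a copy of $L$, and put
$$
\varsigma=\inf\{v\ge0:(t-v,\xi_v)\in K\}\wedge(t-s).
$$
For $r\le t$, the process $g_{r,y}(t-v,\xi_v)$ is a bounded martingale on $[0,t-r]$. Its terminal value is $1_{\{\xi_{t-r}\ge y\}}$, and it vanishes for $v>t-r$. Optional stopping gives
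$$
g_{r,y}(t,z)=\mathbb E[g_{r,y}(t-\varsigma,\xi_\varsigma)]+\mathbb P(\varsigma>t-r,\ \xi_{t-r}\ge y).
$$
The last term is zero when $(r,y)\in K$. Therefore
$$
D(t,z)=\mathbb E[D(t-\varsigma,\xi_\varsigma)]+\int_{\{r\le t\}}\mathbb P(\varsigma>t-r,\ \xi_{t-r}\ge y)\,m(dr,dy).\tag{B.1}
$$
For $s=0$, the point $(t-\varsigma,\xi_\varsigma)$ lies in $K$ or has time coordinate zero. Hence $D\ge0$ everywhere.

**Step 2. Prove the inequality.** Since $e^{-L}$ is a martingale, Fubini's theorem gives
$$
\int e^{-z}D(t,z)\,dz=\mathbb E[e^{-L_T};T\le t]-\mathbb E[e^{-L_{T_f}};T_f\le t].\tag{B.2}
$$
The left side is nonnegative. Letting $t\to\infty$ proves the inequality.

**Step 3. Treat equality.** If $\pi=0$, then $T=T_f=\infty$. So suppose $0<\pi<1$ and that (B.2) tends to zero.

Use (B.1) with $s>0$, and keep only the paths that avoid $K$ on $[0,t-s]$. Integrate against $e^{-z}dz$ and reverse time. The reversed path is a Brownian motion with drift $1/2$ started from Lebesgue measure. Thus
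$$
\begin{aligned}
\int e^{-z}D(t,z)\,dz&\ge\int D(s,y)\,\mathsf E_+^{s,y}\big[e^{-L_t};\ K\text{ is avoided on }[s,t]\big]\,dy\\
&\ge\int D(s,y)\,e^{-y}\,(1-h(s,y))\,dy.
\end{aligned}
$$
Let $t\to\infty$. Since $h<1$ outside $K$ and $D(s,\cdot)$ is continuous, $D=0$ outside $K$.

Now use (B.1) with $s=0$. For every rational point $(t,z)\notin K$ with $t>0$, the integrand vanishes $m$-almost everywhere. Any $(r,y)\notin K$ with $r>0$ lies in an open rectangle disjoint from $K$. This rectangle contains a rational point $(t,z)$ with $t>r$, and for that point the integrand at $(r,y)$ is positive.

Hence $m$ is carried by $K$, so $T\ge T_f$. The two times have the same law, so they are equal. ∎

## Appendix C. Proof of Theorem 3.1

Write $T=2J$ and $k=k_\mu$. For a controlled process, $q_t$ is evaluated along $Y$. We use the Dambis–Dubins–Schwarz (DDS) theorem in the form that a continuous local martingale is a Brownian motion run on the clock of its quadratic variation, possibly on an enlarged space [23, Chapter V].

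**Step 1. Show that $\Pi(\mu)\le q(x)$ is necessary.** Given an admissible control, put
$$
\rho_s=\inf\{t:S_t>s\},\qquad \ell_t=\int_0^tu\cdot dW+\tfrac12S_t\quad(t<\zeta).
$$
The process $s\mapsto\int_0^{\rho_s}u\cdot dW$ is a continuous $(\mathcal F_{\rho_s})$-martingale with quadratic variation $s\wedge S_\infty$. Continue it after $S_\infty$ by an independent Brownian motion, and add $s/2$. This gives a Brownian motion $L$ with drift $1/2$, in a filtration $\mathcal G_s\supset\mathcal F_{\rho_s}$, such that $\ell_t=L_{S_t}$.

Since $\{T\le s\}=R\cap\{\rho_s=\infty\}$, the variable $T$ is a $\mathcal G$-stopping time. Put $\Lambda=e^{-L_T}1_{\{T<\infty\}}$.

The measure $\mathbb P_n=e^{-\ell_{\rho_n}}\mathbb Q$ is a probability measure equivalent to $\mathbb Q$. Under it, $W+\int_0^{\cdot\wedge\rho_n}u\,dt$ is a Brownian motion. By pathwise uniqueness, $Y$ agrees up to $\tau\wedge\rho_n$ with the solution of (4) driven by this Brownian motion. Lemma 2.1 then gives
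$$
dq_t=\Gamma(Y_t)\cdot(dW_t+u_t\,dt),\qquad t<\tau\wedge\zeta.\tag{C.1}
$$
It also shows that $q_{t\wedge\rho_n}$ is a bounded $\mathbb P_n$-martingale, with limit $1_R$ on $\{\rho_n=\infty\}$. In particular, the values 0 and 1 are absorbing for $q_t$.

It follows that $e^{-\ell_t}q_t$, stopped at $\rho_n$, is a uniformly integrable $\mathbb Q$-martingale. Its terminal value is at least $\Lambda1_{\{T\le n\}}$. Fix $\varsigma=t\wedge\rho_j$ and let $n\to\infty$. We obtain
$$
e^{-\ell_\varsigma}q_\varsigma\ge\mathbb E[\Lambda\mid\mathcal F_\varsigma],\qquad \mathbb E[e^{-\ell_\varsigma}q_\varsigma]=q(x).\tag{C.2}
$$
If $T$ has law $\mu$, Proposition 2.3 yields
$$
\Pi(\mu)\le\mathbb E[\Lambda]\le q(x).\tag{C.3}
$$

**Step 2. Prove (b).** If $\Pi(\mu)=q(x)$, equality holds in (C.2) and (C.3). Hence $T=T_f$ on $\{T>0\}$.

The variable $S_\varsigma$ is a $\mathcal G$-stopping time, $S_\varsigma\le T$, and $\mathcal F_\varsigma\subset\mathcal G_{S_\varsigma}$. On $\{S_\varsigma>0\}$, the strong Markov property gives
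$$
\mathbb E[\Lambda\mid\mathcal G_{S_\varsigma}]=e^{-\ell_\varsigma}h(S_\varsigma,\ell_\varsigma).
$$
The right side is $\mathcal F_\varsigma$-measurable. Comparing with (C.2), we find that for every $t$, almost surely on $\{t<\zeta,\ S_t>0\}$,
$$
q_t=h(S_t,\ell_t).\tag{C.4}
$$

On the open set of times where $S_t>0$ and $(S_t,\ell_t)\in C$, both sides of (C.4) are continuous, so they agree throughout. Taking covariations with $W$ and using (C.1) gives $\Gamma(Y_t)=h_z(S_t,\ell_t)u_t$. This is (8).

If $S_t>0$ and $(S_t,\ell_t)\in K$, then $q_t=1$ and $S_t=T=S_\infty$. Both sides of (8) vanish for almost all such $t$. Outside $K\cup C$ we have $q_t=0$, and nothing is claimed.

Finally, suppose $\mu_0=0$. Then $\mathbb E[\Lambda\mid\mathcal G_0]=q(x)$, so $q_t=q(x)$ while $S_t=0$. Thus $\Gamma(Y_t)=0$ and $u_t=0$ for almost all such $t$.

**Step 3. Recover the energy clock from the committor.** In Steps 3–5 we assume $\mu_0=0$ and $\pi=q(x)$.

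Under $\mathsf P_-$, let $N_s$ be the continuous martingale given by the conditional probability of $\{T_f<\infty\}$. Put $\bar T=T_f\wedge s_*$. By Lemma 2.2, for $0<s<\bar T$,
$$
N_s=h(s,L_s)\in(0,1),\qquad d\langle N\rangle_s=h_z^2\,ds>0.
$$
Moreover, $N_{\bar T}=1_{\{T_f<\infty\}}$.

By DDS, $N_s=Z_{\langle N\rangle_s}$. Here $Z$ is a Brownian motion started at $\pi$ and stopped at its exit time $v_*$ from $(0,1)$. The inverse $\Sigma$ of $\langle N\rangle$ satisfies $\Sigma_0=0$, $\Sigma_{v_*}=\bar T$, and
$$
(\Sigma_v,Z_v)\in U,\qquad \frac{d\Sigma_v}{dv}=k(\Sigma_v,Z_v)^2,\qquad 0<v<v_*.\tag{C.5}
$$

*We claim that $\Sigma$ is adapted to the augmented filtration of $Z$.* The ODE (C.5) is locally Lipschitz in $\Sigma$ on $U$. The difficulty is that the initial point $(0,\pi)$ need not belong to $U$.

Since $Z$ returns to $\pi$ at arbitrarily small times, one typical path provides deterministic points $(s_n,z_n)\in C$ with
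$$
s_n>0,\qquad (s_n,z_n)\to(0,0),\qquad h(s_n,z_n)=\pi.
$$
Let $\Sigma^n$ be the solution of the ODE (C.5), driven by $Z$, with $\Sigma^n_0=s_n$. It is unique and adapted to $Z$.

Repeating the construction above for $L$ started at $(s_n,z_n)$ produces a pair with the law of $(\Sigma^n,Z)$. In particular, $\Sigma^n$ exists on $[0,v_*)$ almost surely. Solutions cannot cross in $U$, so $\Sigma^n\ge\Sigma$.

Fix $0<\eta<\min(\pi,1-\pi)$, and let $v_\eta$ be the exit time of $Z$ from $(\pi-\eta,\pi+\eta)$. The variable $\Sigma^n_{v_\eta}$ has the law of the first time at which $|h(s,L_s)-\pi|\ge\eta$, for $L$ started at $(s_n,z_n)$. The variable $\Sigma_{v_\eta}>0$ is the first positive such time for $L$ started at $(0,0)$.

Fix $\delta>0$ and take $s_n<\delta$. Each of these times equals the first such time in $[\delta,\infty)$, except on an event of probability at most $\mathsf P_-(\Sigma_{v_\eta}\le\delta)$. This bound uses $\Sigma^n\ge\Sigma$. The laws of $(L_s)_{s\ge\delta}$ converge in total variation as $n\to\infty$, because the Gaussian laws of $L_\delta$ do.

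Letting $n\to\infty$ and then $\delta\to0$ shows that $\Sigma^n_{v_\eta}\to\Sigma_{v_\eta}$ in law. Since $\Sigma^n\ge\Sigma$, the convergence also holds in probability. So $\Sigma_{v_\eta}$ is determined by $Z$ up to time $v_\eta$. The ODE determines $\Sigma$ afterwards, and $v_\eta\to0$ as $\eta\to0$. The claim follows.

Write $\Psi^{-1}(s,a)=(s,\lambda(s,a))$. Then $L_{\Sigma_v}=\lambda(\Sigma_v,Z_v)$, so the path of $L$ up to $\bar T$ is also a functional of $Z$. Differentiating $h(s,\lambda(s,a))=a$ and using (6) gives
$$
\lambda_a=k,\qquad \lambda_s+\frac{\lambda_{aa}}{2k^2}=-\frac12\quad\text{on }U.\tag{C.6}
$$

**Step 4. Construct the control along the uncontrolled process.** Work on the Wiener space of (4). By Lemma 2.1 and DDS, $q_t=Z_{\langle q\rangle_t}$. Here $Z$ is again a Brownian motion from $\pi$, stopped at its exit time $v_*=\langle q\rangle_\infty$ from $(0,1)$.

Apply the functionals of Step 3 to this $Z$, choosing a nonanticipating version of $\Sigma$. We obtain a path $L$ up to $\bar T$, with the same law as under $\mathsf P_-$. Define
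$$
S_t=\Sigma_{\langle q\rangle_t},\qquad u_t=k(S_t,q_t)\,\Gamma(X_t)\,1_{\{0<\langle q\rangle_t<v_*\}}.
$$
These processes are progressive, because $S_t$ depends only on the path of the committor up to time $t$. By (C.5), $\int_0^t|u|^2=S_t$.

While $0<\langle q\rangle_t<v_*$, Ito's formula and (C.6) give
$$
d\lambda(S_t,q_t)=u_t\cdot dW_t-\tfrac12\,dS_t.
$$
Put $\ell_t=\int_0^tu\cdot dW-S_t/2$. Both $\ell_t$ and $\lambda(S_t,q_t)=L_{S_t}$ tend to zero as $S_t\downarrow0$. Hence $\ell_t=L_{S_t}$.

Up to null sets, $R=\{Z_{v_*}=1\}=\{T_f<\infty\}$. On this event, $S_\infty=T_f$ and $\ell_\infty=L_{T_f}$. Therefore, for finite $s$,
$$
\mathbb E[e^{\ell_\infty};R\cap\{S_\infty\le s\}]=\mathsf E_-[e^{L_{T_f}};T_f\le s]=\mu([0,s]).\tag{C.7}
$$

**Step 5. Change the measure.** This is Föllmer's construction [24]. It applies to any progressive $u$ on the Wiener space that vanishes after $\tau$ and whose energy $S$ is continuous in $[0,\infty]$.

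Define $\rho_n$ from $S$ as in Step 1. The measures $\mathbb Q_n=e^{\ell_{\rho_n}}\mathbb P$ are consistent on the $\sigma$-fields $\mathcal F_{\rho_n}$. Let $\Xi_n$ be the path of $(W,\int u\,dt)$ stopped at $\rho_n$. The laws of $(\Xi_1,\dots,\Xi_n)$ under $\mathbb Q_n$ are consistent laws on Polish spaces. Kolmogorov's theorem gives a measure $\mathbb Q$ on the space of sequences.

The stopped paths fit together into a driving path $\widetilde W$ and a control $u$ on $[0,\zeta)$, where $\zeta=\lim\rho_n$. Let $Y$ be the solution of (4) driven by $\widetilde W$.

By Girsanov's theorem under each $\mathbb Q_j$, $j\ge n$, the process $\widetilde W-\int u\,dt$ stopped at $\rho_n$ is a stopped Brownian motion in the filtration of all the paths. These martingales converge to a Brownian motion stopped at $\zeta$. Continue it after $\zeta$ by an independent Brownian motion, and set $u=0$ there.

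Then $Y$ solves (1), and the control is admissible. For $n>s$, the event $\{T\le s\}$ is determined by $\Xi_n$. Hence
$$
\mathbb Q(T\le s)=\mathbb E[e^{\ell_\infty};R\cap\{S_\infty\le s\}].\tag{C.8}
$$
By (C.7), $T$ has law $\mu$.

**Step 6. Treat an arbitrary $\mu$ with $\Pi(\mu)\le q(x)$.** Put
$$
q'=\frac{q(x)-\mu_0}{1-\mu_0}\in[\pi,q(x)],\qquad a_0=\frac{q'-\pi}{1-\pi}\in[0,q'].
$$
If $q'=0$, then $\mu=q(x)\delta_0+(1-q(x))\delta_\infty$, which is attained by $u=0$. Otherwise, define $u$ along the uncontrolled process in three stages.

1. Use $u=0$ until $q_t$ hits $\{q',1\}$. It hits 1 first with probability $\mu_0$. In that case keep $u=0$.

2. From the level $q'$, consider the martingale $(q_t-a_0)/(1-a_0)$, stopped when it reaches 0. It starts at $\pi$ and has its limit in $\{0,1\}$. Apply Step 4 to it, with the law $\mu'$ and with $\Gamma/(1-a_0)$ in place of $\Gamma$. If $\pi=0$, this stage is empty.

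3. If $a_0>0$ and $q_t$ reaches $a_0$ with finite energy, use $u=-\Gamma/(1-q_t)$ from then on, until $q_t=1$.

Suppose the third stage is entered and $R$ occurs. Then $\log(1-q_t)\to-\infty$, and Ito's formula forces $S_\infty=\infty$. Such paths contribute nothing to the right side of (C.8).

Step 5 therefore gives an admissible control with
$$
\mathbb Q(T\le s)=\mu_0+(1-\mu_0)\,\mu'([0,s]).
$$
This completes (a).

**Step 7. Prove (c).** Since $f(0)>0$, we have $(0,q(x))=\Psi(0,0)\in U$. Take $\ell$ and $L$ from Step 1. By (8), (C.1), and (C.6),
$$
d\lambda(S_t,q_t)=u_t\cdot dW_t+\tfrac12\,dS_t=d\ell_t
$$
until $(S_t,q_t)$ leaves $U$. Up to that time, $(S_t,\ell_t)\in C$ and $q_t=N_{S_t}$. Here $N$ is the functional of $L$ from Step 3. It remains continuous because $\mathsf P_+$ and $\mathsf P_-$ are equivalent on bounded time intervals.

Let $\bar S$ be the energy at the exit time, or $S_\infty$ if there is no exit before $\zeta$. If $\bar S=\infty$, then $T=T_f=\infty$.

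Otherwise $\bar S=\bar T$. At a finite exit time, this holds because $(S,\ell)$ leaves $C$. If there is no exit, it holds because $N_{S_\infty}=1_R\in\{0,1\}$. The committor then equals $N_{\bar T}=1_{\{T_f<\infty\}}$. Its values 0 and 1 are absorbing, and $k(\cdot,1)=0$. So $T=T_f$ in every case. ∎

## Appendix D. Proofs of the corollaries

**Proof of Corollary 3.2.** We first show that $\Pi$ is lower semicontinuous, by the usual compactness argument for randomized stopping times.

Let $\mu_n\to\mu$. Choose stopping times $T_n$ with laws $\mu_n$ and $\mathbb E[e^{-L_{T_n}};T_n<\infty]=\Pi(\mu_n)$, randomizing at time zero if needed. The pairs $(L,T_n)$ are tight in $C[0,\infty)\times[0,\infty]$.

In any limit $(L,T)$, the increments of $L$ after $s$ are independent of $(L_{\cdot\wedge s},T\wedge s)$. Thus Proposition 2.3 applies to $T$, which has law $\mu$. The function $e^{-L_T}1_{\{T<\infty\}}$ is nonnegative and lower semicontinuous. Hence $\Pi(\mu)\le\liminf\Pi(\mu_n)$.

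The set $\{\mu:\Pi(\mu)\le q(x)\}$ is therefore compact, and it contains $\delta_\infty$. By Theorem 3.1(a), the minimum is attained and depends only on $q(x)$.

Suppose a minimizer has $\Pi(\mu)<q(x)$. The law $\varepsilon\delta_0+(1-\varepsilon)\mu$ is strictly smaller in the stochastic order. Its threshold is $\varepsilon+(1-\varepsilon)\Pi(\mu)$, which equals $q(x)$ for a suitable $\varepsilon$. So some minimizer has threshold $q(x)$, and all do in the strictly increasing case. Apply Theorem 3.1(b). ∎

**Proof of Corollary 4.1.** Put $c=-\log q(x)$, $\alpha=1-\theta$, and $f(s)=c/\alpha-\theta s/2$. Then
$$
h(s,z)=e^{\alpha(z-f(s))},\qquad \pi=q(x),\qquad k(s,a)=\frac1{\alpha a}\quad(0<a<1).
$$
For $\theta\ne0$,
$$
\mathsf E_+[e^{\theta T_f/2}]=\mathsf E_-[e^{L_{T_f}+\theta T_f/2};T_f<\infty]=e^{c\theta/\alpha}.
$$
For $\theta=0$, $\mathsf E_+[T_f]=2c$. So the value $c/\alpha$ is attained.

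For the lower bound, take a control with $\mathcal R_\theta<\infty$. We use $\mathbb E[\Lambda]\le q(x)$ and the exponential martingale $\mathcal M_s=\exp(-\theta L_s+\theta\alpha s/2)$.

- If $\theta=0$, Wald's identity gives $\mathbb E[L_T]=\mathbb E[J]$. Jensen's inequality then gives $e^{-\mathbb E[J]}\le q(x)$.
- If $0<\theta<1$, Novikov's condition holds for $\mathcal M$ stopped at $T$. By Hölder's inequality,
$$
1=\mathbb E[\mathcal M_T]=\mathbb E[\Lambda^\theta(e^{\theta J})^\alpha]\le q(x)^\theta\,\mathbb E[e^{\theta J}]^\alpha.
$$
- If $\theta<0$, then $e^{\theta J}=(\mathcal M_T1_{\{T<\infty\}})^{1/\alpha}\Lambda^{-\theta/\alpha}$. Hölder's inequality gives $\mathbb E[e^{\theta J}]\le q(x)^{-\theta/\alpha}$.

In each case $\mathcal R_\theta\ge c/\alpha$.

Equality forces $\mathbb E[\Lambda]=q(x)$ and makes $L_T+\theta T/2$ constant on $\{T<\infty\}$. The constant must then be $c/\alpha$. So $T\ge T_f$, and equality of the values gives $T=T_f$.

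Parts (b) and (c) of Theorem 3.1 now characterize the optimal controls, since $\Gamma(Y_t)=0$ for almost every $t$ with $q_t=1$. For $\theta\ge1$, use the monotonicity of $\mathcal R_\theta$ in $\theta$. ∎

**Proof of Corollary 4.2.** Let $s_0=2\mathcal E$, and choose $z_0$ with $\mathsf P_-(L_{s_0}\ge z_0)=q(x)$. By (C.3), every control satisfies
$$
\mathbb E[e^{-L_{s_0}};T\le s_0]=\mathbb E[e^{-L_T};T\le s_0]\le q(x).
$$
The Neyman–Pearson lemma gives $\mathbb Q(T\le s_0)\le\mathsf P_+(L_{s_0}\ge z_0)$, which is the right side of (9).

For attainment, take $f(s_0)=z_0$ and $f=\infty$ elsewhere. Then $\pi=q(x)$, $\bar T=s_0$, and
$$
h(s,z)=\Phi\Big(\frac{z-z_0-(s_0-s)/2}{\sqrt{s_0-s}}\Big),\qquad k(s,a)=\frac{\sqrt{s_0-s}}{\Phi'(\Phi^{-1}(a))}.
$$
Steps 4 and 5 of Appendix C give the stated control. ∎

**Proof of Corollary 4.3.** Suppose $s/2+\log G(s)$ is an upper function. Put $f=\log G$ on $[s_0,\infty)$ and $f=\infty$ before $s_0$. For large $s_0$ we have $\mathsf P_-(T_f<\infty)\le q(x)$. For $s\ge s_0$,
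$$
\mathsf P_+(T_f>s)=\mathsf E_-[e^{L_s};T_f>s]\le G(s).
$$
Theorem 3.1(a) provides the control.

Conversely, let an attainable law have the required tail, and let $f$ be its barrier. Then $\mathsf P_-(T_f=\infty)>0$. For large integers $n$,
$$
\mathsf P_-\big(T_f>n,\ L_n>\log G(n)+2\log n\big)\le\frac{\mathsf P_+(T_f>n)}{n^2G(n)}\le\frac1{(1-\mu_0)n^2}.
$$
Almost surely, the oscillation of $L$ on $[n-1,n]$ is eventually below $\log n$. By the Borel–Cantelli lemma and the monotonicity of $G$, with positive probability
$$
w_s<s/2+\log G(s)+4\log(1+s)\quad\text{for all large }s.
$$

The function $4\log(1+s)$ has a square-integrable derivative. By the Cameron–Martin theorem, the probability stays positive when this term is removed. The tail $\sigma$-field of $w$ is trivial, so the probability is one.

The last assertion follows from Kolmogorov's test, by which $\kappa\sqrt{(s/2)\log\log(s/2)}$ is an upper function exactly when $\kappa>2$. ∎
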